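# Unsupervised Parsing from Sparse Data: A Sharp Threshold for Conditional Latent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conditional latent tree model of Parikh, Cohen and Xing (2014), every tag sequence has its own parse tree and its own parameters, with latent states of dimension $m$. We determine exactly how many sentences must share a tag sequence for a parser to be learnable from unannotated text. With $2m+2$, every class of parsers that is learnable from a treebank is learnable without one, however the parameters vary across tag sequences. With $2m+1$, choosing between two given parsers can require exponentially many examples. If the linearity assumption of the model holds in both directions along each edge, the threshold is exactly $2m+1$. If transitions are scalar and emissions are tied by tag, one sentence per tag sequence suffices. In all three cases, unannotated text simulates a noiseless, reweighted treebank for any statistical query learner.

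## 1 Introduction

A central question in grammar induction is how much of the information in a treebank is already present in its sentences. Most theoretical answers assume that one grammar generates the whole corpus, so that all sentences are evidence about the same parameters (Hsu et al., 2012; Bailly et al., 2013; Clark and Fijalkow, 2020; Parley et al., 2026).

Parikh et al. (2014) dispensed with the grammar. They gave each part-of-speech (POS) sequence its own latent tree model and recovered the tree from word covariances, building on Anandkumar et al. (2011). The obstacle they identified is sparsity: the Penn treebank has about 1.04 sentences per tag sequence. Their remedy pools covariances across pairs of positions with similar local contexts. The pooled estimate is consistent when those pairs have equal covariances, but a covariance in their model depends on the whole path between two words. It has remained unclear what can be learned when the covariances of individual tag sequences cannot be estimated.

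In this paper we answer that question. We estimate no tree and no covariance for any individual tag sequence. Instead, a few sentences with the same tags give every span a noisy cost, whose mean is zero on true constituents and positive on other spans. Noise then averages out across *different* tag sequences. The number of sentences required is as follows.

| Model | Sentences per tag sequence | One fewer |
|---|---|---|
| Linear means, directed from one root | $2m+2$ | insufficient |
| Linear means in both directions | $2m+1$ | insufficient |
| Scalar transitions, emissions tied by tag | $1$ | – |

For bounded edge lengths, the sample complexity is polynomial in the sentence length and in the dimension of the parser class. It does not depend on the number of tag sequences. The lower bounds hold for all learners, whatever moments or computation they use. To our knowledge, no guarantee was known for this model with unrestricted parameters and a bounded number of sentences per tag sequence.

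This is an incidental parameter problem (Neyman and Scott, 1948), and its closest relatives are in phylogenetics. There, one observation per parameter setting is called "no common mechanism" (Steel, 2011). Mixtures on one tree can imitate another tree (Matsen and Steel, 2007), while special models admit linear invariants that distinguish them (Lake, 1987; Casanellas and Steel, 2017). We use the convex duality between these two situations, due to Štefankovič and Vigoda (2007). We also use rank conditions on splits (Allman and Rhodes, 2008) and short quartets (Erdős et al., 1999). Our $2m+1$ statistic builds on the idea of the "squangles," which were developed for two and four states (Sumner et al., 2008; Sumner and Jarvis, 2009; Sumner et al., 2017). Their sign depends on the signs of the edge determinants, whereas ours does not. Known thresholds for grouped samples grow with the number of mixture components (Vandermeulen and Scott, 2019), which is unbounded here.

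## 2 Learning Setting and Model

### 2.1 Learning Setting

A tag sequence $x$ has length $\ell$, with $4\le\ell\le L$. Its words are embeddings $w_i\in\mathbb R^p$ with $\|w_i\|\le1$. Its tree $u(x)$ is undirected, with leaves $1,\dots,\ell$ and internal nodes of degree three. The tree is projective: each edge separates an interval from the remaining positions.

A *span* is an interval $[i,j]\ne[1,\ell-1]$ with $1\le i<j<\ell$. We identify an internal edge with the span it cuts off, so a tree is a set of spans. The top bracket, which roots the tree, does not affect the distribution of the words. As in Parikh et al. (2014), it must be supplied separately.

A *bag of size $k$* consists of a tag sequence $x$, drawn from an unknown distribution $P$, and $k$ independent sentences drawn from $p(w\mid x)$. The learner receives $n$ independent bags and a class $\mathcal H$ of maps from tag sequences to projective trees, with $u\in\mathcal H$. It seeks a parser $h$ with small error
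$$\operatorname{err}(h)=P\big(h(x)\ne u(x)\big).$$
Corpora of independent sentences are treated in §4.

Let $D$ be the VC dimension of the classifiers $(x,e)\mapsto\mathbf 1[e\in h(x)]$, $h\in\mathcal H$. For bounded $L$, finiteness of $D$ characterizes distribution-free learnability from a treebank (Ben-David et al., 1995).

### 2.2 Intuition

Take four scalar words with $m=1$, and write $\Sigma_{ij}=\mathbb E[w_iw_j\mid x]$. The quantity $\Sigma_{14}\Sigma_{23}-\Sigma_{13}\Sigma_{24}$ vanishes exactly when the tree separates $\{1,2\}$ from $\{3,4\}$. Two sentences estimate it without bias. However, its sign varies with $x$, so evidence from different tag sequences can cancel.

Four sentences estimate its square, which cannot cancel. With linearity in both directions, three suffice, because $\mathbb E[w_1w_2w_3w_4\mid x]$ supplies the missing sign. We will show that both counts are optimal, and that each further latent dimension costs exactly two more sentences.

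### 2.3 The Conditional Latent Tree Model

Given $x$, each internal node $v$ carries a latent vector $z_v\in\mathbb R^m$. The words and latent vectors are jointly Markov on $u(x)$. Their parameters $\theta(x)$ are an arbitrary function of $x$. We often leave the conditioning on $x$ implicit.

**Assumption 1 (Linear, rank $m$ means).** Each $\mathbb E[z_vz_v^\top]$ is invertible. For some choice of latent root, the value at each child of a node $v$ has conditional mean $Az_v$ given $z_v$, where the edge matrix $A$ has rank $m$.

This is the assumption of Parikh et al. (2014) and Anandkumar et al. (2011).

**Assumption 2 (Both directions).** Assumption 1 holds for every choice of latent root.

For example, Assumption 2 holds for $m$ discrete states with full-rank tables.

We change latent coordinates so that $\mathbb E[z_vz_v^\top]=I$. The *strength* of an edge is $\det(A^\top A)\in(0,1]$. On a latent edge it equals $e^{-2d}$, where $d$ is the additive metric of Parikh et al. Let $\sigma_m$ denote the $m$th singular value. We assume constants $\alpha,\beta>0$ such that
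$$\text{every edge has strength}\ge\alpha,\qquad \sigma_m(A)^2\le1-\beta\ \text{ on latent edges}.\tag{1}$$
These conditions exclude arbitrarily long edges and arbitrarily short internal edges. Write $\rho(a,b)$ for the product of the strengths on the path between nodes $a$ and $b$.

## 3 Learning Algorithm based on Unbiased Span Costs

In §3.1 and §3.2 we define and construct statistics on four positions. In §3.3 we turn them into a training objective. §3.4 handles bags of size one, and §3.5 gives the guarantees.

### 3.1 Pair Scores

Place the positions on a circle. If $a,b,c,d$ are distinct and in cyclic order, a projective tree resolves them either as $ab|cd$ or as $da|bc$.

**Definition 1.** A *$\kappa$-score* assigns to each bag and each ordered pair of positions a number $g(a,b)\in[-1,1]$, such that for every $x$ and all $a,b,c,d$ in cyclic order,
$$\mathbb E[g(a,b)\,g(d,c)\mid x]\ \begin{cases}=0&\text{if }u(x)\text{ resolves them as }ab|cd,\\ \ge\kappa\,\rho(a,b)\rho(c,d)&\text{otherwise.}\end{cases}$$

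### 3.2 Constructing Determinantal Scores

Let $W_i\in\mathbb R^{p\times k}$ hold the words at position $i$ of a bag. Let $W_{i,S}$ consist of its columns indexed by $S$.

**Lemma 1.** Under Assumption 1, split a bag of size $2m+2$ into halves $S$ and $T$. Then
$$g(a,b)=\det\!\Big(\tfrac12\big(W_{a,S}^\top W_{a,T}+W_{b,S}^\top W_{b,T}\big)\Big)$$
is a $\beta^2/4$-score.

To save a sentence, we map each position to a vector in the plane.

**Lemma 2.** Under Assumption 2, take a bag of size $2m+1$. Let $S=\{1,\dots,m\}$, $S'=\{1,\dots,m-1,m+1\}$ and $T=\{m+2,\dots,2m+1\}$, and put
$$F_i=\tfrac1{\sqrt2}\Big(\det(W_{i,S}^\top W_{i,T}),\ \det(W_{i,S'}^\top W_{i,T})\Big)\in\mathbb R^2.\tag{2}$$
Then $g(a,b)=\det(F_a,F_b)$ is a $\beta/2$-score.

All proofs appear in the supplementary material below.

### 3.3 Recovering the Minimal-Cost Parser

For a span $e=[i,j]$, let $\prec$ order the positions cyclically, starting from $i$. Define
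$$\operatorname{cost}(e)=\Big(\sum_{\substack{a\prec b\\ a,b\in e}}g(a,b)\Big)\Big(\sum_{\substack{c\prec d\\ c,d\notin e}}g(d,c)\Big).\tag{3}$$
The cost of a tree is the sum of the costs of its spans, so it has the form used by CKY decoders.

**Lemma 3.** For any $\kappa$-score and any $x$, the tree $u(x)$ has expected cost zero. Every other projective tree has expected cost at least
$$\gamma:=\kappa\,\alpha^6L^{-4\log_2(1/\alpha)}.$$

> **Algorithm 1**
>
> **Inputs:** $n$ bags, a score $g$, a class $\mathcal H$.
>
> **(Score spans)** In each bag, compute (3) for every span.
>
> **(Fit parser)** Return the $\hat h\in\mathcal H$ whose trees have the least total cost over the bags.

The second step is supervised cost-sensitive parsing.

### 3.4 Learning from One Sentence per Tag Sequence

By the lower bound in §4, bags of size one require further structure. The following assumption still lets the tree and all edge strengths depend arbitrarily on the entire tag sequence.

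**Assumption 3 (Scalar transitions).** Assumption 2 holds with $m\ge2$, and the following conditions replace (1).

1. Each latent edge matrix is $\lambda I$, and the matrix at leaf $i$ is $\lambda C_{x_i}$. The scalars $\lambda\in[\alpha,1]$ depend arbitrarily on $x$ and on the edge. The unknown matrix $C_\tau$ depends only on the tag $\tau$ and has spectral norm one.
2. For adjacent latent nodes $s,s'$ and every $B\in\mathbb R^{2\times m}$ with orthonormal rows, $\mathbb E\det(Bz_s,Bz_{s'})^2\ge\beta$.
3. There is a known reference tag $o$ such that $\sigma_m(G_\tau)\ge\nu>0$ for every tag $\tau$. Here $G_\tau$ is the mean over all sentences of $w_iw_j^\top$, where $(i,j)$ is the first pair of distinct positions tagged $(\tau,o)$. Sentences with no such pair contribute zero.

Under this assumption, the strength of an edge means its scalar $\lambda$. As an example, let the states be uniform on $\{\pm1\}^m$, and let each latent edge copy its state with probability $\lambda$ and otherwise redraw it. Condition 2 then holds whenever $\lambda\le1-\beta/2$.

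**Lemma 4.** Suppose Assumption 3 holds with $J$ tags, and let $\eta,\delta\in(0,1)$. From $O(p^2\nu^{-2}\eta^{-2}\log(pJ/\delta))$ sentences one can compute, in polynomial time, matrices $\hat B_\tau\in\mathbb R^{2\times p}$ with the following property. With probability at least $1-\delta$,
$$\hat g(a,b)=\det(\hat B_{x_a}w_a,\hat B_{x_b}w_b)$$
is bounded by one and is uniformly within $\eta$ of a $\beta\nu^4/256$-score for bags of size one.

### 3.5 Theoretical Guarantees

Both theorems below hold in each of three cases:

- Assumption 1, with $k=2m+2$ and $\kappa=\beta^2/4$.
- Assumption 2, with $k=2m+1$ and $\kappa=\beta/2$.
- Assumption 3, with $k=1$ and $\kappa=\beta\nu^4/256$, after applying Lemma 4 to a separate sample of polynomial size.

**Theorem 1.** For every $P$, $\theta$ and $\mathcal H\ni u$, Algorithm 1 achieves $\operatorname{err}(\hat h)\le\varepsilon$ with probability at least $1-\delta$ from
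$$n=\tilde O\!\left(\frac{L^{10}\,\big(D+\log(1/\delta)\big)}{\gamma^2\varepsilon^2}\right)$$
bags.

Minimizing over $\mathcal H$ may be expensive, so we also give an efficient reduction. A *statistical query* (SQ) learner sees labeled data only through approximate expectations of bounded functions (Kearns, 1998). Linear classifiers with a margin, for instance, have efficient SQ learners for every distribution (Blum et al., 1998). Let $\rho_*$ be a lower bound on $\rho(a,b)$ over all $x$ and all pairs of positions.

**Theorem 2.** Suppose that $(x,e)\mapsto\mathbf 1[e\in u(x)]$ belongs to a class with an efficient distribution-free SQ learner. Then, with probability at least $1-\delta$, a parser with error at most $\varepsilon$ can be learned from unannotated bags. The time and the number of bags are polynomial in $L,p,m,1/\kappa,1/\rho_*,1/\varepsilon,\log(1/\delta)$ and the size parameter of the class (and in $J$, under Assumption 3).

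The guarantee of Parikh et al. depends on $\sigma^*$, the smallest $m$th singular value of a word covariance. We may take $\rho_*=(\sigma^*)^{2m}$ under Assumptions 1 and 2, and $\rho_*=\sigma^*$ under Assumption 3. Like $\sigma^*$, the quantity $\rho_*$ can decay exponentially in the diameter of the tree. Theorem 1 has no such dependence.

## 4 Lower Bounds

In this section, $k=2m+2$ under Assumption 1 and $k=2m+1$ under Assumption 2.

**Theorem 3.** For every $m\ge1$ there are $\alpha,\beta>0$ with the following property. For every $\ell\ge5$ there are projective trees $u\ne u'$ on $\ell$ leaves, and finitely supported distributions $\Pi,\Pi'$ over models on $u$ and $u'$ respectively, such that:

1. Every model in their supports satisfies the assumption and (1).
2. Drawing a model and then $k-1$ sentences from it gives the same distribution under $\Pi$ and $\Pi'$.

Consequently, let $P$ be uniform on $K$ tag sequences of length $\ell$, and let $\mathcal H$ consist of the two constant parsers $u$ and $u'$. Any learner that uses bags of size $k-1$, and achieves error below $1/2$ with probability at least $2/3$ for all $\theta$, needs at least $\sqrt{K/2}$ bags.

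With two tags we can take $K=2^\ell$. Removing one sentence from each bag therefore changes the sample complexity from polynomial to exponential in $\ell$. A single annotated sentence would solve the same problem.

The threshold also determines the exponent for an ordinary corpus.

**Corollary 1.** Let the corpus consist of $N$ independent sentences, with $P$ uniform on $K$ tag sequences. In the worst case, $N=\Omega(K^{1-1/k})$ is necessary. Conversely, let $n$ be the bound of Theorem 1 for $\delta=0.1$, and suppose $K\ge Cn^2$. Then $N=O(n^{1/k}K^{1-1/k})$ suffices for success probability $2/3$. All constants, including $C$, depend only on $m$.

The same construction shows that, for any fixed bag size and large $K$, $\Omega((\sigma^*)^{-2k})$ bags can be necessary. Thus the power of $1/\sigma^*$ in Theorem 2 must grow linearly with $m$ under Assumptions 1 and 2.

## 5 Conclusion

In the conditional latent tree model, $2m+2$ unannotated sentences with the same tags can take the place of an annotation, and $2m+1$ cannot. Scalar transitions with tied emissions remove the need for repetition. Our results are theoretical: they assume the model and do not recover the top bracket. We leave open whether Theorem 2 can avoid its dependence on $\rho_*$.

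## References

E. Allman and J. Rhodes. 2008. Phylogenetic ideals and varieties for the general Markov model. *Adv. Appl. Math.*, 40.

A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song, and T. Zhang. 2011. Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

R. Bailly, X. Carreras, F. Luque, and A. Quattoni. 2013. Unsupervised spectral learning of WCFG as low-rank matrix completion. In *EMNLP*.

S. Ben-David, N. Cesa-Bianchi, D. Haussler, and P. Long. 1995. Characterizations of learnability for classes of {0,…,n}-valued functions. *JCSS*, 50.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. 1998. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22.

M. Casanellas and M. Steel. 2017. Phylogenetic mixtures and linear invariants for equal input models. *J. Math. Biol.*, 74.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 8.

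P. Erdős, M. Steel, L. Székely, and T. Warnow. 1999. A few logs suffice to build (almost) all trees (I). *Random Struct. Algorithms*, 14.

D. Hsu, S. Kakade, and P. Liang. 2012. Identifiability and unmixing of latent parse trees. arXiv:1206.3137.

M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *JACM*, 45.

J. Lake. 1987. A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony. *Mol. Biol. Evol.*, 4.

F. Matsen and M. Steel. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. *Syst. Biol.*, 56.

J. Neyman and E. Scott. 1948. Consistent estimates based on partially consistent observations. *Econometrica*, 16.

A. Parikh, S. Cohen, and E. Xing. 2014. Spectral unsupervised parsing with additive tree metrics. In *ACL*.

J. Parley, F. Cagnetta, and M. Wyart. 2026. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065.

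R. T. Rockafellar. 1970. *Convex Analysis*. Princeton University Press.

M. Steel. 2011. Can we avoid "SIN" in the house of "no common mechanism"? *Syst. Biol.*, 60.

D. Štefankovič and E. Vigoda. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. *J. Comput. Biol.*, 14.

J. Sumner, M. Charleston, L. Jermiin, and P. Jarvis. 2008. Markov invariants, plethysms, and phylogenetics. arXiv:0711.3503.

J. Sumner and P. Jarvis. 2009. Markov invariants and the isotropy subgroup of a quartet tree. arXiv:0809.3070.

J. Sumner, A. Taylor, B. Holland, and P. Jarvis. 2017. Developing a statistically powerful measure for quartet tree inference using phylogenetic identities and Markov invariants. arXiv:1608.04761.

R. Vandermeulen and C. Scott. 2019. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 47.

P.-Å. Wedin. 1973. Perturbation theory for pseudo-inverses. *BIT*, 13.

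# Supplementary Material

## A Proofs for the Scores

We use three elementary facts. First, if $(\xi_j,\xi'_j)$, $j=1,\dots,q$, are i.i.d. pairs of vectors in $\mathbb R^q$, then expanding the determinants gives Andréief's identity:
$$\mathbb E\big[\det(\xi_1,\dots,\xi_q)\det(\xi_1',\dots,\xi_q')\big]=q!\,\det\mathbb E[\xi_1\xi_1'^\top].\tag{4}$$

Second, let $y,y'$ be the values at two nodes. Condition on the node of their connecting path that is closest to the root. This shows that $\mathbb E[yy'^\top]$ is the product of the edge matrices along the path, transposed on edges traversed away from the root. Hence, for any latent node $s$ on the path,
$$\mathbb E[yy'^\top]=\mathbb E[yz_s^\top]\,\mathbb E[z_sy'^\top].\tag{5}$$
All these matrices have norm at most one, by Cauchy–Schwarz.

Third, each latent vector is a linear function of the conditional mean of a word below it. It is therefore bounded, and all moments below exist.

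### A.1 Proof of Lemma 1

Let $X$ stack $W_a/\sqrt2$ over $W_b/\sqrt2$, and let $Y$ stack $W_d/\sqrt2$ over $W_c/\sqrt2$. Then $g(a,b)=\det(X_S^\top X_T)$. The columns have norm at most one, so Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality give $|g|\le1$. Put
$$M=\begin{pmatrix}\Sigma_{ad}&\Sigma_{ac}\\ \Sigma_{bd}&\Sigma_{bc}\end{pmatrix},\qquad\Sigma_{ij}=\mathbb E[w_iw_j^\top].$$
By Cauchy–Binet, independence of the two halves, and (4),
$$\mathbb E[g(a,b)g(d,c)]=\left(\frac{(m+1)!}{2^{m+1}}\right)^{2}\sum_{|I|=|I'|=m+1}\det(M_{I,I'})^2.\tag{6}$$
The prefactor is at least $1/4$.

If the tree resolves $ab|cd$, one latent node lies on all four paths represented in $M$. By (5), $M$ has rank at most $m$, so (6) vanishes.

Otherwise, let $s$ be the branch point of $a,d$ and $t$ that of $b,c$. Put $C_i=\mathbb E[w_iz_s^\top]$ for $i=a,d$, put $C_i=\mathbb E[w_iz_t^\top]$ for $i=b,c$, and put $H=\mathbb E[z_sz_t^\top]$. The sum in (6) is unchanged by orthogonal maps of each word space. After such maps and the deletion of zero rows, each $C_i$ is square and
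$$M=\begin{pmatrix}C_aC_d^\top&C_aHC_c^\top\\ C_bH^\top C_d^\top&C_bC_c^\top\end{pmatrix}.$$
Keep only the minors that contain the upper left block. By the Schur complement formula, their squares sum to
$$\det(C_a)^2\det(C_d)^2\,\big\|C_b(I-H^\top H)C_c^\top\big\|_F^2.$$
The matrix $H$ is a nonempty product of contractions, each with $\sigma_m^2\le1-\beta$. Hence $\|I-H^\top H\|\ge\beta$. Also $\sigma_m(C_i)\ge|\det C_i|$. The sum is therefore at least
$$\beta^2\rho(a,s)\rho(d,s)\rho(b,t)\rho(c,t)\ge\beta^2\rho(a,b)\rho(c,d).\qquad\blacksquare$$

### A.2 Scores from Vectors in the Plane

Write $Z_v$ for the matrix of values at node $v$ in a bag.

**Lemma 5.** Let $F_v\in\mathbb R^2$ be a bounded function of $Z_v$, with $\|F_i\|\le1$ at leaves. Suppose that:

1. For each latent $v$ and each neighbor $v'$, $\mathbb E[F_{v'}\mid Z_v]=\lambda_{vv'}F_v$ for a constant $\lambda_{vv'}\ge\rho(v,v')$.
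2. For adjacent latent nodes, $\mathbb E\det(F_s,F_{s'})^2\ge\kappa\rho(s,s')^2$.

Then $\det(F_a,F_b)$ is a $\kappa$-score.

*Proof.* Extend $\lambda$ multiplicatively along paths. Condition on the values at the two branch points $s,t$ of the quartet, which makes the four leaves independent. The product $\det(F_a,F_b)\det(F_d,F_c)$ is linear in each vector, so we may replace each vector by its conditional mean.

Under $ab|cd$, the means of $F_a$ and $F_b$ are parallel, and the result is zero. Under $da|bc$, the expectation is
$$\lambda_{sa}\lambda_{sd}\lambda_{tb}\lambda_{tc}\;\mathbb E\det(F_s,F_t)^2.$$
Let $s'$ be the neighbor of $s$ toward $t$. Jensen's inequality, conditional on $Z_s$ and $Z_{s'}$, gives
$$\mathbb E\det(F_s,F_t)^2\ge\lambda_{s't}^2\,\mathbb E\det(F_s,F_{s'})^2\ge\kappa\rho(s,t)^2.$$
Multiplying the bounds gives $\kappa\rho(a,b)\rho(c,d)$. $\blacksquare$

### A.3 Proof of Lemma 2

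Define $F_v$ by (2) at every node. As in A.1, $\|F_i\|\le1$ at leaves. The function $\det(Z_{v',S}^\top Z_{v',T})$ is linear in each of $2m$ columns, and these are independent given $Z_v$. Its conditional mean is therefore
$$\det(Z_{v,S}^\top A^\top AZ_{v,T})=\det(A^\top A)\det(Z_{v,S}^\top Z_{v,T}).$$
The same holds for $S'$. Reversing a latent edge transposes its matrix and preserves its strength. So condition 1 of Lemma 5 holds with $\lambda=\rho$.

For condition 2, let $Z,Z'$ be the values at adjacent latent nodes. Orthogonal changes of coordinates do not alter $F$. We may thus assume $\mathbb E[zz'^\top]=H=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, with positive entries in decreasing order.

Let $q,q'$ be the cofactor vectors of the first $m-1$ columns of $Z,Z'$, with $q=q'=1$ if $m=1$. Then $\det Z_S=q^\top z^{(m)}$ and $\det Z_{S'}=q^\top z^{(m+1)}$, and similarly for $Z'$. We have
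$$2\det(F_s,F_{s'})=\big(\det Z_T\det Z'_T\big)\big(\det Z_S\det Z'_{S'}-\det Z_{S'}\det Z'_S\big).$$
The two factors are independent. By Jensen's inequality and (4), the first has second moment at least $\det(H)^2$. Given $q$ and $q'$, the second has second moment
$$2\big(\|q\|^2\|q'\|^2-(q^\top Hq')^2\big)\ge2\big(\|q\|^2-\|Hq\|^2\big)\|q'\|^2\ge2\beta\,(q_mq'_m)^2.$$
By (4), $\mathbb E[q_mq'_m]=(m-1)!\,\sigma_1\cdots\sigma_{m-1}\ge\det H$. Hence
$$4\,\mathbb E\det(F_s,F_{s'})^2\ge2\beta\det(H)^4=2\beta\rho(s,s')^2.\qquad\blacksquare$$

### A.4 Proof of Lemma 4

By (5), $G_\tau=\pi_\tau C_\tau C_o^\top$ for a scalar $\pi_\tau\in(0,1]$. Let $\hat G_\tau$ be the best rank $m$ approximation of the empirical version of $G_\tau$. By Hoeffding's inequality applied entrywise, with probability at least $1-\delta$ we have $\|\hat G_\tau-G_\tau\|\le\eta\nu/4$ for all $\tau$. In particular, $\sigma_m(\hat G_\tau)\ge3\nu/4$.

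Let the rows of $R$ be two orthonormal vectors in the row space of $\hat G_o$. Define
$$\hat B_\tau=\tfrac\nu2R\hat G_\tau^+,\qquad B_\tau=\tfrac\nu2RG_\tau^+.$$
Both have norm at most one. For matrices of equal rank, $\|\hat G^+-G^+\|\le2\|\hat G^+\|\|G^+\|\|\hat G-G\|$ (Wedin, 1973). Thus $\|\hat B_\tau-B_\tau\|\le\eta/2$, and $\hat g$ is within $\eta$ of $g(a,b)=\det(B_{x_a}w_a,B_{x_b}w_b)$.

Put $B=R(C_o^\top)^+$. Since $C_\tau$ and $C_o$ have full column rank,
$$B_\tau C_\tau=\frac{\nu}{2\pi_\tau}B.$$
Set $F_i=B_{x_i}w_i$ at leaves and $F_v=\frac\nu2Bz_v$ at latent nodes. Condition 1 of Lemma 5 then holds, because $\pi_\tau\le1$.

A unit vector $r$ in the row space of $R$ equals $\hat G_o^\top y$ for some $y$ with $\|y\|\le4/(3\nu)$. It is therefore within $1/3$ of the range of $C_o$. As $\|C_o\|=1$, this gives $\|C_o^+r\|\ge1/2$, so both singular values of $B$ are at least $1/2$. The singular value decomposition of $B$ and condition 2 of Assumption 3 now give
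$$\mathbb E\det(F_s,F_{s'})^2\ge(\nu/2)^4\beta/16.$$
Lemma 5 completes the proof. $\blacksquare$

## B Proofs of the Learning Guarantees

### B.1 Proof of Lemma 3

Expanding (3) gives one term $g(a,b)g(d,c)$ for each quartet with two positions inside $e$ and two outside. Every term has nonnegative mean, and all means are zero when $e\in u(x)$.

For the gap we use a short quartet argument. A *branch* is a component left by deleting an edge, rooted at its endpoint of that edge. A single leaf represents itself. A larger branch inherits the representative of its smaller child branch, with ties broken in a fixed way. A representative is thus at most $\log_2L$ edges below the root of its branch. Each internal edge is surrounded by four branches, whose representatives form a quartet.

We claim that these quartets determine $u=u(x)$ among binary trees, for any rule in which a branch inherits its representative from a child branch. We use induction on the number of leaves, the case of three being trivial.

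Let $h$ agree with $u$ on all these quartets. Choose sibling leaves $a,b$ of $u$, named so that $a$ represents their joint branch. Then $b$ occurs in exactly one quartet, say $ab|cd$. After $b$ is deleted, the other quartets are the representative quartets of the smaller tree. By induction, $h$ and $u$ agree once $b$ is deleted. In that smaller tree, the paths from $a$ to $c$ and to $d$ diverge at the neighbor of $a$. Since $h$ resolves $ab|cd$, it attaches $b$ to the edge at $a$. So $h=u$.

A projective tree $h\ne u$ therefore resolves some representative quartet wrongly, say as $ab|cd$. The corresponding term occurs in the cost of a span of $h$. In $u$, each of the paths from $a$ to $b$ and from $c$ to $d$ has at most $2\log_2L+3$ edges. The term has mean at least $\kappa\alpha^{4\log_2L+6}=\gamma$. $\blacksquare$

### B.2 Proof of Theorem 1

The cost of a tree lies in $[-L^5,L^5]$. The sample contains at most $nL^2$ spans, so by Sauer's lemma $\mathcal H$ induces at most $(nL^2+1)^D$ vectors of costs on it. Apply symmetrization, the Rademacher bound for finite classes, and McDiarmid's inequality. With probability at least $1-\delta$, the average cost of every $h\in\mathcal H$ is within
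$$O\Big(L^5\sqrt{\big(D\log(nL)+\log(1/\delta)\big)/n}\Big)$$
of its mean. For the stated $n$, this is at most $\gamma\varepsilon/4$. Under Assumption 3, take $\eta=\gamma\varepsilon/(8L^5)$ in Lemma 4, which changes each cost by at most a further $\gamma\varepsilon/4$.

Since $u$ has mean cost zero, $\hat h$ has mean cost at most $\gamma\varepsilon$. By Lemma 3, its mean cost is at least $\gamma\operatorname{err}(\hat h)$. $\blacksquare$

### B.3 Proof of Theorem 2

For a span $e=[i,j]$, with position $0$ read as $\ell$, define
$$\omega^+(e)=g(j,j+1)\,g(i,i-1),\qquad\omega^-(e)=g(i,j)\,g(i-1,j+1).$$
The only circular interval that contains $i,j$ and omits $i-1,j+1$ is $e$. So $u(x)$ separates $\{i,j\}$ from $\{j+1,i-1\}$ exactly when $e\in u(x)$. Otherwise it separates $\{j,j+1\}$ from $\{i-1,i\}$.

Label $e$ by $+$ if $e\in u(x)$ and by $-$ otherwise. By Definition 1, the weight attached to the wrong label has conditional mean zero. The weight attached to the right label has a conditional mean $\bar\omega(x,e)\in[\kappa\rho_*^2,1]$.

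Let $\Omega=\mathbb E\sum_e\bar\omega(x,e)$, which lies in $[\kappa\rho_*^2,L^2]$. Define a distribution over correctly labeled spans by $Q(x,e)=P(x)\bar\omega(x,e)/\Omega$. For any query $\phi$ with values in $[-1,1]$,
$$\mathbb E_Q\,\phi=\frac1\Omega\,\mathbb E\sum_e\Big(\omega^+(e)\phi(x,e,+)+\omega^-(e)\phi(x,e,-)\Big).$$
The sum on the right is observable, and the choice $\phi=1$ estimates $\Omega$. By Hoeffding's inequality, each of $q$ queries can be answered to tolerance $\xi$ from $O(L^4(\kappa\rho_*^2\xi)^{-2}\log(q/\delta))$ fresh bags. Under Assumption 3, take $\eta$ to be a small constant multiple of $\kappa\rho_*^2\xi/L^2$.

Run the SQ learner to error $\varepsilon'=\varepsilon\kappa\rho_*^2/L^2$ under $Q$. The probability under $P$ that it mislabels any span of $x$ is at most $\Omega\varepsilon'/(\kappa\rho_*^2)\le\varepsilon$. The parser outputs the accepted spans if they form a tree, and an arbitrary tree otherwise. $\blacksquare$

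## C Proofs of the Lower Bounds

We first work with five leaves and a latent path $r,v,s$. Leaves 4 and 5 attach to $r$. In $u$, leaf 3 attaches to $v$ and leaves 1 and 2 attach to $s$. The tree $u'$ exchanges the roles of leaves 1 and 3.

Let $I$ range over the nonempty subsets of $\{1,\dots,5\}$ of even size, and let $\mathcal E=\bigoplus_I(\mathbb R^m)^{\otimes I}$. For $y=(y_1,\dots,y_5)\in(\mathbb R^m)^5$, define
$$\chi(y)=\Big(\bigotimes_{i\in I}y_i\Big)_I\in\mathcal E,\qquad\mathcal S=\{t\chi(y):t\ge0,\ y\in(\mathbb R^m)^5\}.$$

By a *cone* we mean a nonempty set closed under multiplication by nonnegative scalars. Call cones $\mathcal M,\mathcal M'\subseteq\mathcal E$ *$j$-inseparable* if every polynomial of degree at most $j$ that is nonnegative on $\mathcal M$ and nonpositive on $\mathcal M'$ vanishes on both.

### C.1 Each Dimension Adds Two Degrees

**Lemma 6.** If $\mathcal M,\mathcal M'$ are $j$-inseparable, then $\mathcal M+\mathcal S$ and $\mathcal M'+\mathcal S$ are $(j+2)$-inseparable.

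*Proof.* Let $f$ have degree at most $j+2$ and the required signs. Fix $y$ and expand
$$f(\mu+t\chi(y))=\sum_it^if_i(\mu),\qquad\deg f_i\le j+2-i.$$
Suppose some $f_i$ with $i\ge2$ is not identically zero on $\mathcal M\cup\mathcal M'$, and take the largest such $i$. Letting $t\to\infty$ shows that $f_i\ge0$ on $\mathcal M$ and $f_i\le0$ on $\mathcal M'$. This contradicts $j$-inseparability. Hence, for all $y$ and all $\mu\in\mathcal M\cup\mathcal M'$,
$$f(\mu+t\chi(y))=f(\mu)+t\,\nabla f(\mu)\cdot\chi(y).\tag{7}$$

Now fix $\mu$. Letting $t\to\infty$ shows that $\nabla f(\mu)\cdot\chi(y)$ has the same weak sign for all $y$. The average of $\chi(y)$ over the sign changes $y_i\mapsto\pm y_i$ is zero, so this inner product vanishes for every $y$. The coordinates of $\chi(y)$ are distinct monomials in $y$, and therefore $\nabla f(\mu)=0$.

Thus $f$ is constant along each ray of $\mathcal M$ and of $\mathcal M'$. Both contain $0$, so $f(0)=0$. By (7), $f$ vanishes on both enlarged cones. $\blacksquare$

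### C.2 The Scalar Case

Consider two families of scalar Markov chains $(\zeta_r,\zeta_v,\zeta_s)$. Both are symmetric under a global change of sign.

- **Family 1.** Let $\zeta_r$ and $\epsilon$ be uniform signs. Let $X$ be nonconstant, nonzero and finitely valued, with mean one. Take these three variables to be independent. Set $\zeta_v=\zeta_rX$ and $\zeta_s=\zeta_v+\epsilon\,\psi(|\zeta_v|)$, for an arbitrary function $\psi$.
- **Family 2.** Each variable is a uniform sign, and the two edge correlations lie in $(0,1]$.

For a chain, let $b_I$ be the mean of the product, over $i\in I$, of the variable to which leaf $i$ attaches in $u$. For a family, let $\mathcal M$ be the set of all points
$$\Big(t\,b_I\bigotimes_{i\in I}y_i\Big)_I,\qquad t\ge0,\quad y\in(\mathbb R^m)^5,$$
as the chain ranges over the family. Define $\mathcal M'$ in the same way from $u'$. The chains with $\zeta_s=\zeta_v$ give a common subcone $\mathcal M_0$.

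**Lemma 7.** These cones are 3-inseparable for Family 1 and 2-inseparable for Family 2.

*Proof.* Let $f$ have the stated degree and signs. The sign changes $y_i\mapsto\pm y_i$ act linearly on $\mathcal E$ and preserve both cones. Averaging $f$ over them preserves its signs, and the average vanishes on a cone only if $f$ does. We may therefore assume that each monomial of $f$ covers every leaf an even number of times. Since the degree is at most three, this number is zero or two.

Group the monomials by the set of leaves they cover. The polynomial $f$ vanishes on $\mathcal M_0$, and rescaling the $y_i$ separately shows that each group does too. By symmetry, it suffices to prove that $f$ vanishes on $\mathcal M$.

*Family 2.* The constant term is $f(0)=0$. Every other group has the form $t^2b_I^2\,p_I(y)$. Since $b_I>0$ on $\mathcal M_0$, each $p_I$ is zero.

*Family 1.* Put
$$V=\mathbb EX^2,\qquad\Delta=\mathbb E\,\psi(|X|)^2,\qquad Q=\mathbb EX^3+\mathbb E\big[X\psi(|X|)^2\big].$$
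Direct calculation gives the following values.

| $I\cap\{1,2,3\}$ | at most one leaf | $\{1,3\}$ or $\{2,3\}$ | $\{1,2\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| $b_I$ | $1$ | $V$ | $V+\Delta$ | $Q$ |

On $\mathcal M_0$ we have $\Delta=0$. There $(V,Q)=(\mathbb EX^2,\mathbb EX^3)$ covers an open subset of the plane, already for two-valued $X$.

Fix $t$ and $y$. A group that omits leaf 3 is a polynomial in $V+\Delta$ alone. A group that omits leaf 1 or leaf 2 is a polynomial in $V$ alone. These polynomials vanish on an interval, so they are zero.

Pad each remaining monomial to three factors, using empty factors. Each of the leaves 1, 2, 3 is then absent from exactly one factor. There are three cases:

- If all are absent from the same factor, the product of the $b_I$ is $Q^2$.
- If they are absent from different factors, it is $(V+\Delta)V^2$.
- Otherwise it is $Q(V+\Delta)$ or $QV$.

So on $\mathcal M$,
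$$f=p_1Q^2+p_2(V+\Delta)V^2+p_3Q(V+\Delta)+p_4QV,$$
with coefficients that depend only on $t$ and $y$. Vanishing on $\mathcal M_0$ forces $p_1=p_2=0$ and $p_4=-p_3$. Hence $f=p_3Q\Delta$.

Finally, take $X$ uniform on $\{-1,3\}$ and $\psi(3)=0$. Then $\Delta=\psi(1)^2/2$ and $Q=13-\Delta$, so $Q\Delta$ takes both signs. Since $f\ge0$ on $\mathcal M$, we get $p_3=0$. $\blacksquare$

### C.3 Proof of Theorem 3

Use Family 1 for Assumption 1 and Family 2 for Assumption 2. Lemma 7 and $m-1$ applications of Lemma 6 give two $(k-1)$-inseparable cones. Their points have the form
$$\mu_I=t_1b_I\bigotimes_{i\in I}y_i^1+\sum_{j=2}^mt_j\bigotimes_{i\in I}y_i^j.\tag{8}$$

**Matching moments.** Call a point *good* if it has a representation (8) with three properties: all $t_j$ are positive, each $C_i=(y_i^1,\dots,y_i^m)$ is invertible, and both edge correlations of the scalar chain are below one. Good points are dense in each cone.

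Let $\Phi(\mu)$ list all monomials in $\mu$ of degree at most $k-1$. Consider the convex hulls of the images under $\Phi$ of the two sets of good points. Two disjoint nonempty convex sets in finite dimension are separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). By density, such a hyperplane would contradict inseparability. So the hulls meet. That is, there are finitely supported distributions $\Pi,\Pi'$ on good points with
$$\mathbb E_\Pi\Phi(\mu)=\mathbb E_{\Pi'}\Phi(\mu).\tag{9}$$
Multiplying all $t_j$ by a common factor acts linearly on $\mu$, and so preserves (9). The same is true for the $C_i$. We may therefore assume that $\sum_jt_j\le1$ and that the $C_i$ are as small as we need.

**Realizing the points as models.** Let $e_1,\dots,e_m$ be the standard basis. Draw the latent vectors as follows:

- With probability $t_1$, they are $(\zeta_re_1,\zeta_ve_1,\zeta_se_1)$.
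- With probability $t_j$, for $j\ge2$, all three equal $\pm e_j$, with a common uniform sign.
- Otherwise, all three are zero.

Each of $z_r$ and $z_v$ reveals which case occurred, so this is a Markov chain. For Family 1, the conditional mean of each latent child equals its parent. For Family 2, $z_s$ also reveals the case, and the edge matrices in both directions are $\operatorname{diag}(\lambda,1,\dots,1)$, where $\lambda$ is the edge correlation. In both families the second moment matrices are invertible. After normalization, each latent edge has a singular value below one.

Given its parent's value $z$, let leaf $i$ take the value $w\in\{\pm e_1,\dots,\pm e_m\}$ with probability
$$\frac1{2m}+\frac12\,w^\top C_iz.$$
This is a distribution for small $C_i$, and its mean is $C_iz$. Now expand the product of these probabilities over the five leaves and take expectations. Terms of odd order vanish by symmetry, and the other nonconstant terms are linear in (8). The probability of a sentence is thus a fixed affine function of $\mu$. The probability of a bag of size $k-1$ is a polynomial in $\mu$ of degree at most $k-1$. By (9), the two bag distributions agree.

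**Longer sentences.** For $\ell>5$, treat the variable $w_5$ as latent and hang a fixed projective tree with leaves $5,\dots,\ell$ below it. Each new edge copies its value with probability $1/2$ and otherwise redraws it uniformly.

Since $\mathbb Ez_r=0$, the variable $w_5$ is uniform. Hence the new edges have linear means in both directions. So does the edge at $r$, because
$$\mathbb E[z_r\mid w_5]=m\,\mathbb E[z_rz_r^\top]\,C_5^\top w_5.$$
Its singular values are below one when $C_5$ is small. We apply the same extension to every model, so the bag distributions still agree. Only finitely many edge matrices occur over all $\ell$, so (1) holds with $\alpha,\beta$ depending only on $m$. Padding the words with zeros gives any dimension $p>m$.

**The learning bound.** Choose one of the two constant parsers uniformly. Then draw $\theta(x)$ independently for each $x$, from $\Pi$ or $\Pi'$ accordingly. Given that the $n$ tag sequences are distinct, the data have the same distribution in both cases. The total variation distance is therefore at most $n^2/(2K)$.

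A parser with error below $1/2$ identifies the case. Doing so with probability $2/3$ requires total variation at least $1/3$, so $n^2\ge2K/3$. $\blacksquare$

**Dependence on $\sigma^*$.** Take $\ell=5$ and multiply all $t_j$ by $\xi\to0$, so that $\sigma^*=\Theta(\xi)$. For any fixed bag size, the probability of each bag is a polynomial in $\xi$ that is positive at $\xi=0$. By (9), its coefficients of degree below $k$ agree under $\Pi$ and $\Pi'$. The $\chi^2$ divergence per bag is thus $O(\xi^{2k})$. When $K$ is large enough that tag sequences do not repeat, this gives the bound stated at the end of §4.

### C.4 Proof of Corollary 1

In the random instance above, the two cases have the same distribution unless some tag sequence occurs at least $k$ times. That event has probability at most $\binom NkK^{1-k}$, which proves the lower bound.

For the upper bound, take $N=\lceil k(160n)^{1/k}K^{1-1/k}\rceil$, which is at most $K$ when $C$ is large. Each tag sequence occurs at least $k$ times with probability at least
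$$\binom NkK^{-k}(1-1/K)^N\ge\frac14\Big(\frac N{kK}\Big)^k.$$
The number of such sequences therefore has mean at least $40n$. Its variance is at most its mean, since multinomial counts are negatively associated. By Chebyshev's inequality, there are at least $n$ such sequences with probability at least $0.9$.

Choose $n$ of them at random, and take $k$ sentences from each. By symmetry, their tag sequences form a uniform sample without replacement. This is within total variation $n^2/K\le0.1$ of an independent sample. Theorem 1 then gives success probability at least $0.7$. $\blacksquare$
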